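\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\RH}{\mathcal{RH}_\infty}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Order Bounds for the Small Phase Theorem\\ with Static Zero-Phase Nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how far the small phase theorem extends to static nonlinear feedback of zero phase, that is, to Lipschitz gradients of strongly convex functions. Linear feedback of this kind allows the phases of a stable plant to lie anywhere in $(-\pi,\pi)$. We prove that a stable single-input single-output (SISO) plant of order $n$ with phases in $(-\frac\pi2-\epsilon,\frac\pi2+\epsilon)$ remains stable under every such nonlinearity if $n\tan\epsilon\le 1/160$. We then construct a plant with these phases and of order $O(\epsilon^{-1}\log\epsilon^{-1})$ that oscillates periodically under one smooth increasing nonlinearity. The least order at which the extension fails is thus determined up to a logarithmic factor. If the nonlinearity may couple any number of identical copies of the plant, the least order of one copy is $\Theta(\epsilon^{-1})$ for SISO plants, but at most four for $2\times2$ plants. We also show that every open subinterval of $(-\pi,\pi)$ that contains $0$ and is longer than $\pi$ contains the phases of an oscillating SISO plant.
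\end{abstract}

\section{Introduction}
The small gain theorem and the passivity theorem both remain valid when a linear component of the loop is replaced by a static nonlinearity whose Jacobians obey the same bound. Much of their practical value comes from this fact, since a linear model usually describes a device near one operating point only.

Chen, Wang, Khong and Qiu \cite{CWKQ} defined the phases of multi-input multi-output (MIMO) linear time-invariant systems through the numerical range and proved a small phase theorem. In their theory, a system whose phases exceed $\pm\frac\pi2$ by $\epsilon$ has angular passivity index $-\epsilon$, and this deficit can be offset by a surplus in the other component. The largest surplus, $\frac\pi2$, belongs to positive definite matrices, whose phases are all zero. The most favorable test of a nonlinear extension is therefore a static map with positive definite Jacobians. How large a deficit can such a map offset?

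Several lines of work bear on this question. The nonlinear phase of \cite{CZCKQ} is bounded by $\arcsin\frac{b-a}{b+a}$ for a scalar nonlinearity with slopes in $[a,b]$, so the surplus it guarantees vanishes as $b/a\to\infty$. The off-axis circle criterion \cite{CN} needs no bound on $b/a$, but it confines the plant phases to an interval of length $\pi$. The whole interval $(-\pi,\pi)$ is out of reach because the Kalman conjecture is false \cite{Fitts,Barabanov}. However, the phase of the plant in \cite{Fitts} runs all the way from $\pi$ to $-\pi$, so it says little about small deficits.

The multipliers of O'Shea, Zames and Falb \cite{OShea,ZF} give a finer test. Their phases are subject to limitations \cite{Megretski,WCH,HCZ}, which have guided the search for counterexamples. In discrete time, Seiler and Carrasco \cite{SC} built destabilizing nonlinearities from periodic signals, and Kharitenko and Scherer \cite{KS} proved that the multiplier test is exact when arbitrarily many copies of the plant are coupled. For a single copy it is not exact \cite{Kharitenko}. The absence of a multiplier therefore cannot be taken as a proof of instability, and an oscillation has to be constructed. To our knowledge, neither continuous-time counterexamples with an arbitrarily small deficit nor a margin depending only on the plant order have been published.

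This paper supplies both. Let $n(\epsilon)$ be the least order of a stable SISO plant with phases in $(-\frac\pi2-\epsilon,\frac\pi2+\epsilon)$ that some zero-phase nonlinearity destabilizes. We prove that, with an absolute constant $C$,
\begin{equation}\label{law}
\frac{1}{160\tan\epsilon}<n(\epsilon)\le\frac{C}{\epsilon}\log\frac1\epsilon,\qquad 0<\epsilon\le\tfrac12 .
\end{equation}
Thus the deficit that can be offset is positive at every order, but it shrinks almost in inverse proportion to the order. This happens although every linearization of the loop satisfies the small phase condition with a margin of nearly $\frac\pi2$. For networks of identical SISO plants we remove the logarithm. For networks of identical $2\times2$ plants we show that there is no margin at all, even at order four.

The paper is arranged as follows. Section~2 fixes the setting and recalls the multiplier test. Section~3 proves the lower bound in \eqref{law}. Section~4 constructs oscillations, first in arbitrary sectors wider than $\pi$ and then with the order stated in \eqref{law}. Section~5 treats networks, and Section~6 concludes. Throughout, order means McMillan degree, and $\hat z(j\omega)=\int z(t)e^{-j\omega t}dt$.

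\section{Phase-Bounded Systems in Nonlinear Feedback}
We always assume $-\pi\le\alpha<0<\beta\le\pi$ and write
\[
\Sigma(\alpha,\beta)=\{z\in\mathbb C\setminus\{0\}:\ \alpha<\angle z<\beta\}.
\]
Let $W(A)=\{x^*Ax:\|x\|=1\}$ be the numerical range of a matrix $A$, and let $\RH^{m\times m}$ be the set of stable proper real rational matrices. For such $\alpha$ and $\beta$, the cone of phase-bounded systems in \cite{CWKQ} can be written as
\[
\fC(\alpha,\beta)=\{G\in\RH^{m\times m}:\ W(G(j\omega))\subset\Sigma(\alpha,\beta)\text{ for all }\omega\in[0,\infty]\}.
\]
For $0<\epsilon<\frac\pi2$ we put $\fC_\epsilon=\fC(-\frac\pi2-\epsilon,\frac\pi2+\epsilon)$.

The set $\fC(\alpha,\beta)$ is open in $\RH^{m\times m}$. For each member $G$, the real matrices $G(0)$ and $G(\infty)$ are strictly accretive, i.e., have positive definite Hermitian parts. Indeed, their numerical ranges are convex, symmetric about the real axis, and disjoint from $(-\infty,0]$. If $G$ is SISO, the argument principle also gives $G^{-1}\in\fC(-\beta,-\alpha)$.

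We call $H:\R^m\to\R^m$ a \emph{zero-phase nonlinearity} if it is the gradient of a strongly convex function, is Lipschitz, and satisfies $H(0)=0$. For a $C^1$ map fixing the origin, this says that the Jacobians have all phases zero and have singular values in a compact subset of $(0,\infty)$. The feedback system $G\#H$ is
\[
u=e-Gy,\qquad y=H(u).
\]
It is well posed for $G\in\fC(-\pi,\pi)$, since $y\mapsto H^{-1}(y)+G(\infty)y$ is Lipschitz and strongly monotone.

We say that $G$ is \emph{absolutely stable} if the $\mathcal L_2$ gain from $e$ to $u$ is finite for every zero-phase nonlinearity $H$. We say that $G$ \emph{oscillates} if, for some such $H$, the equation $u=-G(H(u))$ has a nonconstant continuous periodic solution on $\R$. An oscillating system is not absolutely stable, because on $t\ge0$ the effect of the past is an exponentially decaying input $e$. By contrast, the small phase theorem \cite{CWKQ} shows that $G\#H$ is stable for all $G\in\fC(-\pi,\pi)$ and all \emph{linear} zero-phase $H$.

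We use the following standard form of the multiplier test.

\begin{lemma}[\cite{ZF,SK,MR}]\label{lem:ZF}
Let $G\in\fC(-\pi,\pi)$ and $M=1-\hat z$, where $z\in\mathcal L_1(\R)$, $z\ge0$ and $\int z<1$. If the Hermitian part of $M(j\omega)G(j\omega)$ is positive semidefinite for all $\omega\ge0$, then $G$ is absolutely stable.
\end{lemma}

The usual hypothesis is that the Hermitian part of $M(G+k^{-1}I)$ be uniformly positive definite, where $k$ exceeds the Lipschitz constant of $H$. It holds here because $\re M\ge1-\int z>0$. The lemma yields the off-axis circle criterion of Cho and Narendra \cite{CN}, whose argument carries over to MIMO phases.

\begin{proposition}\label{prop:half}
If $\beta-\alpha\le\pi$, then every $G\in\fC(\alpha,\beta)$ is absolutely stable.
\end{proposition}

\begin{proof}
Let $\gamma=(\alpha+\beta)/2$, so that $|\gamma|<\frac\pi2$ and $e^{-j\gamma}G(j\omega)$ is strictly accretive on $[0,\infty]$. Suppose $\gamma\le0$. For $0<a<b$ and $\nu=2|\gamma|/\pi<1$, set
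\[
M(s)=\Big(\frac{s+a}{s+b}\Big)^\nu=\Big(1-\frac{b-a}{s+b}\Big)^\nu .
\]
The binomial series gives $M=1-\hat z$ with $z\ge0$ and $\int z=1-(a/b)^\nu<1$. Also $0\le\angle M(j\omega)\le-\gamma$ for $\omega\ge0$. In fixed neighborhoods of $\omega=0$ and $\omega=\infty$, both $G$ and $e^{-j\gamma}G$ are strictly accretive, and hence so is $MG$. On the remaining compact interval, $\angle M\to-\gamma$ uniformly as $a\to0$ and $b\to\infty$. Thus Lemma~\ref{lem:ZF} applies. If $\gamma>0$, use $M(-s)$.
\end{proof}

The next lemma lets us ignore strong convexity and the condition $H(0)=0$ when constructing oscillations.

\begin{lemma}\label{lem:shift}
Let $G\in\fC(\alpha,\beta)$, and let $\psi$ be a Lipschitz gradient of a convex function. Suppose that $u=-Gy$, $y=\psi(u)$ has a nonconstant continuous periodic solution. Then, for all small $\delta>0$, the system $\tilde G=G(I-\delta G)^{-1}$ belongs to $\fC(\alpha,\beta)$ and oscillates. Its order is at most that of $G$, and the nonlinearity is smooth if $\psi$ is.
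\end{lemma}

\begin{proof}
Membership follows from openness, and static feedback does not increase the order. Put $H_0(x)=\psi(x)+\delta x$. Then $H_0(u)=(I-\delta G)y$, so $u=-\tilde G(H_0(u))$. As $\tilde G(0)$ is strictly accretive, the argument for well-posedness gives $u_0\in\R^m$ with $u_0=-\tilde G(0)H_0(u_0)$. Then $u-u_0$ is a periodic solution for $H(x)=H_0(u_0+x)-H_0(u_0)$.
\end{proof}

\section{An Order-Dependent Small Phase Theorem}
To go beyond Proposition~\ref{prop:half}, we build a multiplier whose phase is a function of the plant phase. The order enters through the following known estimate.

\begin{lemma}\label{lem:L1}
Let $P$ be a strictly proper real rational function of degree at most $N$ with no imaginary poles. Then $P(j\omega)=\hat\ell(j\omega)$ for a real function $\ell$ with $\|\ell\|_1\le2N\sup_\omega|P(j\omega)|$.
\end{lemma}

\begin{proof}
Write $P(s)=P_+(s)+P_-(-s)$ with $P_\pm$ stable and strictly proper. The Hankel operator of $P_\pm$ is a compression of multiplication by $P(\pm j\omega)$, so its singular values are at most $\sup|P(j\omega)|$. The $\mathcal L_1$ norm of an impulse response is at most twice the sum of the Hankel singular values \cite{GCP}, and the orders of $P_+$ and $P_-$ add up to at most $N$.
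\end{proof}

\begin{theorem}[Small phase theorem for bounded order]\label{thm:lower}
Let $g\in\fC_\epsilon$ be a SISO system of order $n$. If $n\tan\epsilon\le1/160$, then $gI_m$ is absolutely stable for every $m\ge1$.
\end{theorem}

\begin{proof}
Put $\tau=\tan\epsilon$ and $g(j\omega)=X(\omega)+jY(\omega)$. If $Y\equiv0$, take $M=1$. Otherwise $x(\omega)=X(\omega)/(\tau Y(\omega))$ is an odd real rational function of degree at most $2n$, with $x(\infty)=\infty$. The phase bound implies that $X>0$ wherever $|x|>1$. Define
\[
f(x)=|x+1|-|x-1|-\tfrac12|x+2|+\tfrac12|x-2|,\qquad \mu(\omega)=\tau f(x(\omega)).
\]
Then $f(x)=x$ for $|x|\le1$, $f(x)=0$ for $2\le|x|\le\infty$, and $f(x)/x\le1$. The number $\re[(1+j\mu)g]=X-\mu Y$ vanishes where $|x|\le1$ and equals $X(1-f(x)/x)$ elsewhere. Hence
\begin{equation}\label{pos}
\re\big[(1+j\mu(\omega))\,g(j\omega)\big]\ge0\qquad\text{for all }\omega .
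\end{equation}

We next show that $j\mu$ has a small kernel. Let $h(x)=1/(1+x^2)$. The identity $|x|=\frac2\pi\int_0^\infty(1-h(x/\lambda))\,d\lambda$ gives $f=\frac2\pi\int_0^\infty f_\lambda\,d\lambda$, where
\[
f_\lambda(x)=\tfrac12h\Big(\frac{x+2}\lambda\Big)-h\Big(\frac{x+1}\lambda\Big)+h\Big(\frac{x-1}\lambda\Big)-\tfrac12h\Big(\frac{x-2}\lambda\Big).
\]
This is an odd rational function of degree $8$ that vanishes at infinity, and $|f_\lambda|\le\frac32$ on $\R$. It is also the average of two third differences of $h$ with step $1/\lambda$. Since $h(x)=\im\,(x-j)^{-1}$, we have $|h'''|\le6$ and so $|f_\lambda|\le6\lambda^{-3}$.

The function $jf_\lambda(x(\omega))$ is real rational in $s=j\omega$, strictly proper, and of degree at most $16n$. By Lemma~\ref{lem:L1} it is the transform of a real odd function $\ell_\lambda$ with $\|\ell_\lambda\|_1\le32n\min\{\frac32,6\lambda^{-3}\}$. The same lemma, applied to differences, shows that $\lambda\mapsto\ell_\lambda$ is continuous in $\mathcal L_1$. Therefore $\ell=\frac{2\tau}\pi\int_0^\infty\ell_\lambda\,d\lambda$ is real and odd, $\hat\ell=j\mu$, and
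\[
\|\ell\|_1\le\frac{64n\tau}{\pi}\Big(\int_0^2\frac32\,d\lambda+\int_2^\infty\frac{6}{\lambda^3}\,d\lambda\Big)=\frac{240\,n\tau}{\pi}<\frac12 .
\]

It remains to correct the sign of the kernel without changing the phase. The map $q\mapsto|\ell-q*\ell|$ is a contraction on the real even functions in $\mathcal L_1$. Its fixed point $q$ satisfies $\|q\|_1\le\|\ell\|_1/(1-\|\ell\|_1)<1$, so $1-\hat q$ is real and positive. Set
\[
M=(1-\hat q)(1+\hat\ell)=1-\hat z,\qquad z=q-(\ell-q*\ell).
\]
Then $z\ge0$, and $\int z=\int q<1$ because $\ell-q*\ell$ is odd. By \eqref{pos}, $\re(Mg)\ge0$. Lemma~\ref{lem:ZF} completes the proof.
\end{proof}

Like the small phase theorem, this result uses no information on the gain of either component. It also uses none on the locations of the poles.

\section{Oscillations in a Single Loop}
All systems in this section are SISO. Fix a period $T\ge2\pi$. For a stable strictly proper $G$ with impulse response $g$, where $g(t)=0$ for $t<0$, define the $T$-periodic function
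\[
U_G(t)=-\sum_{l\in\mathbb Z}g(t+lT).
\]
If $y$ is $T$-periodic, then $-(Gy)(t)=\int_{-T/2}^{T/2}U_G(t-r)y(r)\,dr$.

\subsection{Pulse trains and narrow resonances}
Suppose that $U_G$ peaks at $t=0$. A train of short pulses then produces a response that is largest during the pulses, and a threshold can turn this response back into pulses. The first lemma makes the argument exact. Its constants do not depend on $T$, which will matter in Section~\ref{sec:log}.

\begin{lemma}\label{lem:pulse}
For every $C\ge1$ there is $c>0$ with the following property. Let $0<\rho\le1$, and let $G$ be stable and strictly proper with $G(j\omega)\in\Sigma(\alpha+\rho,\beta-\rho)$ for $0\le\omega<\infty$. Suppose that $U=U_G$ satisfies $|U|\le C$ and
\begin{align}
|U(t)-a+\kappa t^2|&\le C(|t|^3+w^3), && |t|\le1,\label{local}\\
U(t)&\le a-C^{-1}\min\{t^2,\sqrt w\}+Cw^3, && |t|\le T/2,\label{global}
\end{align}
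for some $|a|\le C$, $\kappa\in[C^{-1},C]$ and $0<w\le c\rho$. Then $\fC(\alpha,\beta)$ contains a system, of order at most one more than that of $G$, that oscillates with a smooth nonlinearity.
\end{lemma}

\begin{proof}
All implied constants depend only on $C$, and $w$ is as small as needed in terms of $C$. Let
\[
V(t)=\int_0^\infty e^{-r}U(t-r)\,dr,\qquad p=a-V(0).
\]
By \eqref{global}, $a-U\ge-Cw^3$ everywhere. By \eqref{local}, $a-U(t)\ge\kappa t^2/2-Cw^3$ for $|t|\le1/(2C^2)$. Hence $p$ is bounded below by a positive constant. Since $|V|\le C$ and $V'=U-V$ almost everywhere, \eqref{local} also gives
\begin{equation}\label{V}
V(t)=V(0)+pt+O(t^2+w^3),\qquad|t|\le1 .
\end{equation}

Let $\chi(x)=e^{-1/x}$ for $x>0$ and $\chi(x)=0$ for $x\le0$, and put $B=1/(w\chi(\kappa w^2/8))$. Let $\mathcal Y$ be the set of continuous $T$-periodic functions $y$ such that $0\le y\le B$, $\int_{-w}^wy=1$, and $y(t)=0$ for $w\le|t|\le T/2$. This set is nonempty, convex, and closed in the uniform norm. For $y\in\mathcal Y$ define
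\[
b=-\frac{2\kappa}{p}\int_{-w}^w r\,y(r)\,dr=O(w),\qquad
v(t)=\int_{-w}^w(U+bV)(t-r)\,y(r)\,dr .
\]
Thus $v=-G_by$, where $G_b(s)=\big(1+\frac b{s+1}\big)G(s)$.

Insert \eqref{local} and \eqref{V} into the formula for $v$. The terms linear in $t$ cancel by the choice of $b$, and we obtain
\begin{equation}\label{v}
v(t)=v(0)-\kappa t^2+O(|t|^3+w^3),\qquad|t|\le\tfrac12 .
\end{equation}
Set $v_*=v(0)-\kappa w^2/2$. By \eqref{v}, there is a constant $t_1>0$ such that $v(t)\le v_*$ for $w\le|t|\le t_1$. For $t_1\le|t|\le T/2$, \eqref{global} gives $v(t)\le a-C^{-1}\sqrt w+O(w)$, whereas $v_*=a+O(w)$. Hence $v(t)\le v_*$ for all $w\le|t|\le T/2$. Moreover, \eqref{v} gives $v(t)\ge v_*+\kappa w^2/8$ for $|t|\le w/2$. It follows that $Z=\int_{-w}^w\chi(v(t)-v_*)\,dt\ge1/B$, and that
\[
y\longmapsto Z^{-1}\chi(v-v_*)
\]
maps $\mathcal Y$ continuously into itself. The functions $v$ are equicontinuous, because $y\le B$ and translation is continuous in $\mathcal L_1$. By Schauder's theorem the map has a fixed point $y$.

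Fix this $y$ and the corresponding $b$, $v_*$ and $Z$. Then $y$ is nonconstant, $v=-G_by$ and $y=\psi(v)$, where $\psi(x)=Z^{-1}\chi(x-v_*)$ is smooth, nondecreasing and Lipschitz. If $c$ is small, then $|b|\le\sin\rho$, so $G_b(j\omega)\in\Sigma(\alpha,\beta)$ for $0\le\omega<\infty$. Choose $0<d<1/\sup\psi'$. Then $G_b+d\in\fC(\alpha,\beta)$, and $u=v-dy$ equals $-(G_b+d)y$. The map $x\mapsto x-d\psi(x)$ has a smooth increasing Lipschitz inverse, so $y$ is a smooth nondecreasing Lipschitz function of $u$. Lemma~\ref{lem:shift} now applies.
\end{proof}

The second lemma adds prescribed harmonics to $U_G$ at a cost of four states each. Given $\Sigma=\Sigma(\alpha,\beta)$, call a stable strictly proper $G$ \emph{$\Sigma$-admissible} if $(1+\omega)G(j\omega)$ stays in a compact subset of $\Sigma$ for $\omega\ge0$.

\begin{lemma}\label{lem:res}
Let $\beta-\alpha>\pi$, and let $G$ be $\Sigma$-admissible of order $n$. Let $f(t)=\sum_{k=1}^N\re(c_ke^{j\omega_kt})$, where the $\omega_k$ are distinct positive multiples of $2\pi/T$ and $-c_k\in\Sigma$. Then for every $\eta>0$ there is a $\Sigma$-admissible $\tilde G$ of order at most $n+4N$ with
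\[
\sup_t|U_{\tilde G}(t)-U_G(t)-f(t)|\le\eta+\frac2T\sum_{k=1}^N|G(j\omega_k)| .
\]
\end{lemma}

\begin{proof}
We first describe one step. Let $z_0=G(j\omega_k)$, and suppose that $z_0$ and $z_1\ne z_0$ lie in an open half-plane contained in $\Sigma$. Choose a circle $\Gamma$ through both points that lies in this half-plane. Let $z_0+d$ be the point of $\Gamma$ opposite to $z_0$, and put $p=d/(z_1-z_0)$. Then $\re p=1$, and $z_0+d/(jx+p)\in\Gamma$ for all real $x$. For $\delta>0$ consider the stable real system
\[
R_\delta(s)=\frac{\delta d}{s-j\omega_k+\delta p}+\frac{\delta\bar d}{s+j\omega_k+\delta\bar p}.
\]
Let $\delta\to0$. For $\omega\ge0$ with $|\omega-\omega_k|\ge\sqrt\delta$, we have $(1+\omega)R_\delta(j\omega)=O(\sqrt\delta)$ uniformly. For $|\omega-\omega_k|\le\sqrt\delta$, the distance from $(G+R_\delta)(j\omega)$ to $\Gamma$ tends to zero uniformly. So $G+R_\delta$ is $\Sigma$-admissible for small $\delta$. Its value at $j\omega_k$ tends to $z_1$, and its values at the other points $j\omega_i$ tend to those of $G$. Finally, uniformly for $0\le t<T$,
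\[
U_{R_\delta}(t)=-2\re\frac{\delta d\,e^{(j\omega_k-\delta p)t}}{1-e^{-\delta pT}}
\ \longrightarrow\ -\frac2T\re\big[(z_1-z_0)e^{j\omega_kt}\big].
\]

Since $\beta-\alpha>\pi$, every point of $\Sigma$ lies together with the point $1$ in an open half-plane contained in $\Sigma$. For each $k$ in turn, use at most two steps to move the value at $j\omega_k$ first close to $1$ and then close to $-Tc_k/2$. Up to an arbitrarily small error, these steps add $\re(c_ke^{j\omega_kt})+\frac2T\re[G(j\omega_k)e^{j\omega_kt}]$ to $U_G$. Summing over $k$ proves the claim.
\end{proof}

\subsection{Arbitrary sectors}
With these two lemmas we can show that the width $\pi$ in Proposition~\ref{prop:half} is optimal, wherever the sector is centered.

\begin{theorem}\label{thm:sector}
Let $-\pi\le\alpha<0<\beta\le\pi$ and $\beta-\alpha=\pi+2\epsilon$ with $\epsilon>0$. Then $\fC(\alpha,\beta)$ contains a SISO system of order $O(\epsilon^{-2})$ that oscillates with a smooth nonlinearity. The implied constant is absolute.
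\end{theorem}

\begin{proof}
If $G$ oscillates with $H$, then $G^{-1}$ oscillates with $H^{-1}$. We may therefore assume $\alpha<-\frac\pi2$. Choose $0<\rho\le\epsilon/2$ with $\alpha+\rho<-\frac\pi2$ and $\beta-\rho>0$, and let $\Sigma=\Sigma(\alpha+\rho,\beta-\rho)$. Put $\xi=je^{j(\alpha+\beta)/2}$ and $\tau=\frac12\sin\frac\epsilon2$. The closed discs of radius $\tau$ about $\xi$ and $-\xi$ lie in $\Sigma$.

Let $N$ be the least power of two exceeding $32/\tau^2$. The Rudin--Shapiro polynomial $P$ of degree $N-1$ has coefficients $\pm1$ and satisfies $|P(z)|\le\sqrt{2N}$ for $|z|=1$ \cite{Rudin}. Write
\[
z(1-z)^2P(z^3)=\sum_{k=1}^{3N}b_kz^k,\qquad c_k=b_k\xi+\tau|b_k|,\qquad f(t)=\sum_{k=1}^{3N}\re(c_ke^{jkt}).
\]
Then $|b_k|\in\{1,2\}$ and $-c_k\in\Sigma$. The triangle inequality gives
\[
|1-e^{jt}|^2\le4\big[(1-\cos kt)+(1-\cos(k+1)t)\big].
\]
Applying this to $N$ disjoint pairs of indices, we get
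\[
f(0)-f(t)\ge\big(\tau N/4-\sqrt{2N}\big)\,|1-e^{jt}|^2 ,
\]
and the coefficient is positive. So $f$ has a unique maximum on $[-\pi,\pi]$, which is at $0$ and is nondegenerate.

Take $T=2\pi$. For every $w>0$, Lemma~\ref{lem:res}, applied to a small positive multiple of $1/(s+1)$, gives a $\Sigma$-admissible $G$ of order at most $12N+1$ with $|U_G-f|\le w^3$. The hypotheses of Lemma~\ref{lem:pulse} then hold for small $w$, with a constant $C$ that depends only on $f$.
\end{proof}

Consequently, all members of $\fC(\alpha,\beta)$ are absolutely stable if and only if $\beta-\alpha\le\pi$.

\subsection{Oscillations of nearly least order}\label{sec:log}
The preceding construction spends four states on each harmonic. To approach the bound of Theorem~\ref{thm:lower}, we control exponentially many harmonics at once. The tool is a cascade of weak lags, the classical means of approximating a constant phase:
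\begin{equation}\label{Lambda}
\Lambda(s)=\prod_{i=1}^n\Big(1-\nu+\frac{\nu}{1+2^is}\Big),\qquad0<\nu\le\tfrac1{10},\qquad J=\Lambda(\infty)=(1-\nu)^n .
\end{equation}

\begin{lemma}\label{lem:lag}
The function $\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] $-8\nu\le\angle\Lambda(j\omega)\le0$ for $\omega\ge0$, and $|\angle\Lambda(s)|\le8\nu$ for $\re s\ge0$.
\item[(b)] $\angle\Lambda(j\omega)\le-2\nu/5$ for $2^{-n}\le\omega\le1$.
\item[(c)] $|\Lambda(s)|\le3J$ for $\re s\ge0$ and $|s|\ge1$.
\item[(d)] $\Lambda$ is the Laplace transform of a probability measure $\sigma$ on $[0,\infty)$ with mean at most $2^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $x=2^i\omega$, the $i$th factor has phase lag $\int_{(1-\nu)x}^x(1+r^2)^{-1}dr$. This lies between $\nu x/(1+x^2)$ and $\nu\min\{x,4/x\}$. Summing the upper bounds gives the first part of (a). The second part follows from the maximum principle, since $\Lambda$ and $1/\Lambda$ are stable. In (b), some factor has $x\in[1,2]$. For (c), we have $|\Lambda(s)|\le J\prod_i(1+2^{-i})\le3J$. For (d), the $i$th factor is the transform of a probability measure with mean $2^i\nu$.
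\end{proof}

\begin{theorem}\label{thm:upper}
For $0<\epsilon\le\frac12$, the cone $\fC_\epsilon$ contains a SISO system of order $O(\epsilon^{-1}\log\epsilon^{-1})$ that oscillates with a smooth nonlinearity.
\end{theorem}

\begin{proof}
All implied constants are absolute. Since the cones are nested, we may assume that $\epsilon$ is small. Let $\Sigma=\Sigma(-\frac\pi2-\frac\epsilon2,\frac\pi2+\frac\epsilon2)$, and set
\[
\nu=\frac{\epsilon}{20},\qquad n=\Big\lceil\frac{18}{\nu}\log\frac1\epsilon\Big\rceil,\qquad w=\epsilon^6,\qquad L=4^n+1,\qquad T=\pi L .
\]
Then $2^{-n}\le J\le w^3$ and $e^{jT}=-1$. We first produce a carrier with a nearly smooth peak at $0$. We then add $O(n)$ harmonics that make this peak higher than all the others.

\emph{The carrier.} For small $\zeta>0$, let
\[
G_0(s)=\frac{\Lambda(s-j)}{s-j+\zeta}+\frac{\Lambda(s+j)}{s+j+\zeta}+\frac{20J}{s+1}.
\]
This is a stable real system of order at most $2n+3$. We check that it is $\Sigma$-admissible. For $\omega\ge1$, all three terms have phases in $[-\frac\pi2-8\nu,0]$. For $0\le\omega\le1$, the first term has phase in $[0,\frac\pi2+8\nu]$. The second has modulus at most $3J$, while the third has modulus at least $20J/\sqrt2$ and phase in $[-\frac\pi4,0]$. The sum of the last two terms thus has phase in $[-\frac\pi3,\frac\pi{12}]$. In each frequency range, $G_0(j\omega)$ is a sum of nonzero numbers in a subsector of $\Sigma$ of opening less than $\pi$, and so lies in $\Sigma$. Lastly, $(1+\omega)G_0(j\omega)\to-22jJ\in\Sigma$ as $\omega\to\infty$.

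Let $Q(t)=(-1)^{\lfloor t/T\rfloor}$. On $[0,T)$, the periodized impulse response of $1/(s-j+\zeta)$ is $e^{(j-\zeta)t}/(1+e^{-\zeta T})$. As $\zeta\to0$, its periodic extension tends uniformly to $\frac12e^{jt}Q(t)$. Multiplication by $\Lambda(s-j)$ is convolution with $e^{jr}\sigma(dr)$. We can therefore fix $\zeta$ so that
\[
U_{G_0}(t)=A(t)\cos t+O(J),\qquad A(t)=-\int_0^\infty Q(t-r)\,\sigma(dr).
\]
Clearly $|A|\le1$. If $|t|\le1$ and $1<r\le T-1$, then $Q(t-r)=-1$. By Lemma~\ref{lem:lag},
\[
\sigma([0,1])\le e\Lambda(1)\le9J,\qquad\sigma((T-1,\infty))\le\frac{2^n}{T-1}\le J .
\]
Hence $A(t)=1+O(J)$ for $|t|\le1$.

\emph{The added harmonics.} Let $N=2n-1$, $\tau=\tan\frac\epsilon4$, and $\Omega_i=2^i/L$ for $1\le i\le N$. Thus $\Omega_1=2\pi/T$ and $\frac25\le\Omega_N<\frac12$. Define
\[
f(t)=\frac1{16N}\sum_{i=1}^N\Big[4\sin^2t\,\sin\Omega_it+\tau\big(2\cos\Omega_it+\cos(2-\Omega_i)t+\cos(2+\Omega_i)t\big)\Big].
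\]
We have $4\sin^2t\,\sin\Omega t=2\sin\Omega t+\sin(2-\Omega)t-\sin(2+\Omega)t$. So $f$ has $3N$ distinct frequencies $\omega$, all multiples of $2\pi/T$. Each contributes a positive multiple of $\re[(\tau\pm j)e^{j\omega t}]$, and $-(\tau\pm j)\in\Sigma$. These frequencies are at distance at least $\frac12$ from $1$, so $G_0(j\omega)=O(1)$ at each of them. Since $N/T=O(J)$, Lemma~\ref{lem:res} gives a $\Sigma$-admissible $G$ of order at most $2n+3+12N$ with
\[
U_G(t)=A(t)\cos t+f(t)+O(w^3).
\]

\emph{The peak.} Put $a=1+f(0)$ and $\kappa=(1-f''(0))/2$. The function $f$ and its first three derivatives are $O(1)$, with $f'(0)=0$ and $f''(0)\le0$. Hence $U_G$, $a$ and $\kappa$ are $O(1)$ and $\kappa\ge\frac12$. As $A=1+O(w^3)$ on $[-1,1]$, Taylor's formula gives \eqref{local}. Next, $1-A(t)\cos t\ge1-|\cos t|\ge\frac12\sin^2t$, and therefore
\begin{equation}\label{gap}
a-U_G(t)\ge\frac14\sin^2t+\frac{\tau}{8N}\sum_{i=1}^N(1-\cos\Omega_it)-O(w^3).
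\end{equation}
For $|t|\le1$, the first term is at least $t^2/8$. For $1\le|t|\le T/2$, we have $\Omega_1|t|\le\pi$, and the largest $i$ with $\Omega_i|t|\le\pi$ satisfies $\Omega_i|t|\ge\frac25$. The second term of \eqref{gap} is then at least $\frac{\tau}{8N}(1-\cos\frac25)$, which exceeds $\epsilon^3=\sqrt w$ for small $\epsilon$. Thus \eqref{global} also holds with an absolute constant.

For small $\epsilon$, Lemma~\ref{lem:pulse} applies with $\rho=\epsilon/2$. It gives an oscillating system in $\fC_\epsilon$ of order at most $26n$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{law}.

\section{Extensions to Networks of Identical Systems}
Theorem~\ref{thm:lower} allows any number of copies of a SISO system to be coupled by one nonlinearity. We now show that in this setting it is sharp up to a constant, and that it has no analogue for $2\times2$ systems.

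The idea of obtaining instability from many copies is due to Kharitenko and Scherer \cite{KS}. We combine it with a variant of the polynomials that Fej\'er used to construct divergent Fourier series \cite{Zygmund}. The relevant fact is the classical bound $|\sum_{k=1}^Nk^{-1}\sin kt|\le\pi+1<5$.

\begin{lemma}\label{lem:helix}
Let $G\in\fC_\epsilon$ and $\theta>0$. Let $N\ge e^{5/\theta}$ be an integer and $K=2N+1$. Suppose that $W(G(j\omega))$ contains a point of phase at least $\frac\pi2+\theta$ for $\omega=1,\dots,K-1$, and a point of phase at most $-\frac\pi2-\theta$ for $\omega=K+1,\dots,K+N$. Then $I_{6N}\otimes\tilde G$ oscillates for some $\tilde G\in\fC_\epsilon$ of the same size as $G$ and no greater order.
\end{lemma}

\begin{proof}
The listed frequencies are $k$, $K-k$ and $K+k$ for $1\le k\le N$. By scaling, choose vectors $x_\omega$ such that the numbers $S_\omega=x_\omega^*G(j\omega)x_\omega$ satisfy
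\[
\im S_k=\frac2k,\qquad\im S_{K-k}=\frac1k,\qquad\im S_{K+k}=-\frac1k,\qquad-\re S_\omega\ge\theta\,|\im S_\omega| .
\]
Let $r(t)=-\sum_\omega\re(S_\omega e^{j\omega t})$. Then
\begin{align*}
r(0)-r(t)&\ge\theta\sum_{k=1}^N\frac{4-2(1+\cos Kt)\cos kt}{k}-2(1-\cos Kt)\sum_{k=1}^N\frac{\sin kt}{k}\\
&\ge2(1-\cos Kt)(\theta\log N-5)\ \ge\ 0 .
\end{align*}
Let $y(t)$ be the real vector formed by stacking the real and imaginary parts of the $3N$ signals $x_\omega e^{j\omega t}$, and let $u=-(I_{6N}\otimes G)y$. For all $t$ and $t'$,
\[
\langle y(t),u(t')-u(t)\rangle=r(t'-t)-r(0)\le0 .
\]
So $y(t)$ is an outer normal at $u(t)$ to the compact convex set $D=\operatorname{conv}u(\R)$. For $\delta>0$, the projection of $\tilde u(t)=u(t)+\delta y(t)$ onto $D$ is therefore $u(t)$. This means that $y=\psi(\tilde u)$, where $\psi$ is the Lipschitz gradient of the convex function $\operatorname{dist}(\cdot,D)^2/(2\delta)$. Also $\tilde u=-(I_{6N}\otimes(G-\delta I))y$, and $G-\delta I\in\fC_\epsilon$ for small $\delta$. Now apply Lemma~\ref{lem:shift}, whose transformation acts on each copy separately.
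\end{proof}

\begin{theorem}\label{thm:net}
Let $0<\epsilon\le\frac12$.
\begin{enumerate}
\item[(a)] There are a SISO system $g\in\fC_\epsilon$ of order $O(\epsilon^{-1})$ and an integer $m$ such that $gI_m$ oscillates.
\item[(b)] There are a $2\times2$ system $G\in\fC_\epsilon$ of order at most four and an integer $m$ such that $I_m\otimes G$ oscillates.
\end{enumerate}
In both cases one can take $m=e^{O(1/\epsilon)}$.
\end{theorem}

\begin{proof}
Set $\nu=\epsilon/20$, $\theta=\nu/3$, $N=\lceil e^{5/\theta}\rceil$ and $K=2N+1$. For $\zeta>0$ let
\[
p(s)=\zeta+\frac{s}{s^2+\zeta s+K^2}.
\]
This system is stable, and $\re p\ge\zeta$ in the closed right half-plane. At the frequencies listed in Lemma~\ref{lem:helix}, $p(j\omega)\to j\omega/(K^2-\omega^2)$ as $\zeta\to0$. The limit has modulus in $[K^{-2},1]$. Its phase is $\frac\pi2$ for $\omega<K$ and $-\frac\pi2$ for $\omega>K$.

For (a), take $n=\lceil2\log_2K\rceil=O(\epsilon^{-1})$ in \eqref{Lambda}, and let $g(s)=p(s)/\Lambda(p(s))$. This system is stable and has order at most $2n+2$. It lies in $\fC_\epsilon$ by Lemma~\ref{lem:lag}(a). By Lemma~\ref{lem:lag}(b), its limiting phases at the listed frequencies are at least $\frac\pi2+\frac{2\nu}5$ below $K$ and at most $-\frac\pi2-\frac{2\nu}5$ above $K$. Since $\frac{2\nu}5>\theta$, Lemma~\ref{lem:helix} applies for small $\zeta$.

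For (b), let
\[
G(s)=p(s)\begin{bmatrix}\cos\frac\epsilon2&\sin\frac\epsilon2\\-\sin\frac\epsilon2&\cos\frac\epsilon2\end{bmatrix}.
\]
Its order is four, and $W(G(j\omega))$ is the segment with endpoints $p(j\omega)e^{\pm j\epsilon/2}$. Hence $G\in\fC_\epsilon$, and Lemma~\ref{lem:helix} again applies for small $\zeta$.
\end{proof}

Combining part (a) with Theorem~\ref{thm:lower} gives the following.

\begin{corollary}
As $\epsilon\to0$, the least order of a SISO system $g\in\fC_\epsilon$ such that $gI_m$ fails to be absolutely stable for some $m$ is $\Theta(\epsilon^{-1})$.
\end{corollary}

The contrast between (a) and (b) comes from the fact that a $2\times2$ system has two phases. One resonance lowers both by nearly $\pi$, so the upper phase can exceed $\frac\pi2$ before the resonance while the lower one falls below $-\frac\pi2$ after it. A single phase curve needs many additional states to do both over the required range of frequencies.

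\section{Conclusion}
In this paper, we have bounded the phase deficit that a static zero-phase nonlinearity can offset. Without a bound on the order, the admissible sectors are exactly those of width at most $\pi$. For SISO plants and symmetric sectors, the least order at which a deficit $\epsilon$ permits instability lies between constant multiples of $\epsilon^{-1}$ and $\epsilon^{-1}\log\epsilon^{-1}$. For networks of arbitrarily many identical plants, the least order of one copy is $\Theta(\epsilon^{-1})$ in the SISO case and at most four in the $2\times2$ case.

We have not decided whether the logarithm is needed for a single loop. Theorem~\ref{thm:net}(a) shows that Lemma~\ref{lem:ZF} cannot prove it necessary, since a multiplier for $g$ also serves every $gI_m$. We also leave open whether Theorem~\ref{thm:lower} extends to asymmetric sectors, and whether a positive margin exists for MIMO loops when both the total order and the number of inputs are bounded.

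\end{document}
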